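# Lossy Joint Source-Channel Coding with a Frozen Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Poisson-process source-channel codes of Mahmood, Viswanathan and Du when the codebook and decoder are frozen and only the transmitter can be adapted to the true channel. The new encoder is unrestricted: it sees the whole codebook and may send any input sequence. We assume a regular memoryless source, finite channel alphabets and a memoryless decoder kernel, and we average the excess-distortion probability over the codebook.

For a known memoryless, possibly nonstationary channel, and under a nondegeneracy condition, the optimal rate has a closed form. It combines a letterwise precoder with the input update of the Blahut–Arimoto algorithm, and the strong converse holds even with noiseless feedback. If the precoder is unique and its dispersion is positive, we determine the optimal excess-distortion probability to within $O(\log n/\sqrt n)$, with or without feedback. In the stationary case without feedback, we also find the second-order limit when the precoder is not unique. It involves a maximum of correlated Gaussians. Finally, for a stationary decoder and a transmitter that has no feedback and knows only a set containing the stationary true channel, we give a single-letter formula for the optimal rate. Marton coding attains it.

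## I. Introduction

A joint source-channel code is often designed for one channel and used on another. After deployment, its two ends are not equally easy to change. The decoder may be fixed by a standard or installed in many devices, while the transmitter can be replaced and may have a good model of the link. We ask how much of the mismatch loss the transmitter can recover by itself.

Mahmood, Viswanathan and Du [1] provide a setting in which this question is precise. Their codebook is a marked Poisson process. Each point carries a channel codeword, a source reproduction and an arrival time, and the decoder maximizes a score built from a design channel. They show that a *mismatched-design rate* $C_t$ is achievable on the true channel, and they discuss retuning the decoder parameter $t$ while the encoder and codebook stay fixed. We consider the opposite situation, in which the decoder and codebook stay fixed and the encoder is arbitrary.

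Such an encoder has many options:

- Infinitely many points reproduce the source block well, and it may aim at any of them.
- It may search exponentially many input sequences for one that avoids the competing codewords, or for one whose noisy versions reach many good decoding regions.
- With feedback, it may steer the output and change its target during the block.

Standard converses ignore the decoder and give only the channel capacity. Ensemble-tightness arguments fix the encoder. Neither answers the question.

Our answer is stated in terms of the decoder's kernel $K(u|y)$ and the true channel $P(y|x)$, both on finite alphabets. When the transmitter knows $P$, and under the nondegeneracy condition of Definition 2, the limit in nats per channel use is

$$
\tilde C=\log\sum_u\exp\Big(\max_x\sum_yP(y|x)\log K(u|y)\Big).
$$

Theorem 1 proves this for nonstationary channels and for encoders with feedback. It also gives the dispersion when the maximizing inputs are unique and the resulting variance is positive. In that case it suffices to select one point and precode it letter by letter.

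In two situations one point is not enough. Both results concern stationary channels and decoders without feedback. If the maximizing inputs are not unique, aiming at several points at once can improve the second-order term, and Theorem 2 finds the exact limit. If the transmitter knows only a set of channels, aiming at several points can improve the rate itself, and Theorem 3 finds the exact rate. For example, a decoder built for a binary symmetric channel supports a positive rate even if the link may invert every bit and neither end knows whether it does.

### A. Related Work and Contributions

The codes in [1] extend those of Li and Anantharam [2], and the source analysis rests on the work of Kostina and Verdú [3], [4]. Our problem differs from mismatch capacity [5], where the metric is fixed but the codebook used by the decoder can be redesigned.

The ideas in our achievability proofs are largely known. Rates of the form $H(U)+\mathbb E\log K(U|Y)$ arise in probabilistic shaping, where the encoder uses part of a large codebook and the decoder searches all of it [6], [7]. The closest work is by Merhav and Böcherer [8], who find the exact random-coding exponent when the encoder sends words from a constant-composition subcode of a linear code. Selecting a Poisson point under a tilted law is the method of [2]. Codeword selection has also been linked to iterations of Blahut–Arimoto type [9], [10] through natural type selection [11], [12].

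The use of Marton coding [13], [14] to carry one message over a compound channel with state is due to Nair, El Gamal and Chia [15]; see also [16]. A maximum of correlated Gaussians appears in an achievability bound of Rowan, Phan and Khisti [17], where it comes from having several receivers.

Our main contribution is the converses, which hold over all encoders. We know of no earlier converse of this kind for a fixed random codebook and decoder. The proof for encoders with feedback shows that, simultaneously for all output prefixes, only a bounded number of useful points lie above a moving barrier. This reduces an arbitrary strategy to $O(n)$ supermartingales. The gain in Theorem 2 from aiming at several points with one receiver also appears to be new.

Section II gives the definitions. Section III treats a known channel and Section IV a set of channels. Section V concludes, and Appendices A–E contain the proofs.

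## II. Preliminaries

### A. Notation and Source Assumptions

Logarithms are natural, and $\Phi$ is the standard normal distribution function. The channel input alphabet $\mathcal X$, output alphabet $\mathcal Y$ and codebook alphabet $\mathcal U$ are finite. The source and reproduction alphabets are standard Borel.

The source $S^k$ is i.i.d. with law $P_S$. Block distortion is the average of a per-letter distortion $\mathsf d\ge0$, and the target level is $d$. We make the source assumptions of [1] throughout:

- **A1.** The rate-distortion function at $d$ is attained by a unique test channel, with output law $P_Z^*$, and $d_{\min}<d<d_{\max}$.
- **A2.** $\mathbb E\min_{z\in E}\mathsf d(S,z)<\infty$ for some finite set $E$.
- **A3.** $\mathbb E\,\mathsf d(S,Z)^9<\infty$ under $P_S\times P_Z^*$.

Let $\jmath(s)$ be the $\mathsf d$-tilted information. Its mean is the rate-distortion function $R\in(0,\infty)$, its variance is denoted by $V_S$, and its third absolute moment is finite [4]. Let $\rho(s^k)$ be the $(P_Z^*)^{\otimes k}$-probability of the distortion-$d$ ball around $s^k$.

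**Lemma 1** ([3, Lemmas 1 and 2]). *For every $s^k$ we have $\log(1/\rho(s^k))\ge\sum_i\jmath(s_i)$. There is a constant $C$ such that, for large $k$, with probability at least $1-C/\sqrt k$,*

$$
\log(1/\rho(S^k))\le\sum_i\jmath(S_i)+C\log k .
$$

### B. Frozen Decoders and Adapted Encoders

For $1\le j\le n$, fix a law $Q_j$ of full support on $\mathcal U$ and a kernel $K_j$ from $\mathcal Y$ to $\mathcal U$. Put

$$
\imath_j(u,y)=\log\frac{K_j(u|y)}{Q_j(u)},
$$

which may be $-\infty$. The codebook $\Pi=\{(U_i^n,Z_i^k,T_i)\}_{i\ge1}$ is a Poisson process independent of the source. Its intensity is $\prod_jQ_j\times(P_Z^*)^{\otimes k}\times\mathrm{Leb}_{[0,\infty)}$. The *frozen decoder* outputs the reproduction $Z_i^k$ of the point with the largest score

$$
\Gamma_i(y^n)=\sum_{j=1}^n\imath_j(U_{ij},y_j)-\log T_i. \tag{1}
$$

Because $\sum_uQ_j(u)e^{\imath_j(u,y)}=1$, we have

$$
\mathbb E\,\#\{i:\Gamma_i(y^n)\ge z\}=e^{-z}\qquad\text{for all }y^n\text{ and }z. \tag{2}
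$$

In particular, the maximum exists almost surely.

The mismatched-design decoder of [1] is a special case. There $Q_j$ is the capacity-achieving input of a design channel $Q^{(j)}_{Y|X}$, and $K_j(u|y)\propto Q_j(u)Q^{(j)}_{Y|X}(y|u)^t$. The *original encoder* of [1] sends the codeword of the earliest point whose reproduction is within distortion $d$.

**Definition 1.** An *adapted encoder* chooses $X^n\in\mathcal X^n$ as any function of $S^k$, $\Pi$ and private randomness. With *feedback*, $X_j$ may also depend on $Y^{j-1}$. For a true channel $\prod_jP_j$, let $\epsilon^*(n,k)$ be the infimum over adapted encoders of the excess-distortion probability of the frozen decoder. Let $\epsilon^*_{\rm fb}(n,k)$ be the same infimum with feedback.

These probabilities include the average over $\Pi$. Our converses therefore concern typical codebooks and do not apply to specially selected realizations.

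### C. Single-Letter Quantities for Transmitter-Only Adaptation

For a triple $(Q,K,P)$, with the convention $0\cdot(-\infty)=0$, define

$$
c(u,x)=\sum_yP(y|x)\,\imath(u,y),\qquad c(u)=\max_xc(u,x),\qquad \mathcal X(u)=\arg\max_xc(u,x). \tag{3}
$$

The *adapted rate* and the *shaping law* are

$$
\tilde C=\log\sum_uQ(u)e^{c(u)},\qquad \tilde Q(u)=Q(u)e^{c(u)-\tilde C}. \tag{4}
$$

By the Gibbs variational principle, with $U\to X\to Y$,

$$
\tilde C=\max_{P_{UX}}\big\{\mathbb E\,c(U,X)-D(P_U\|Q)\big\}=\max_{P_{UX}}\big\{H(U)+\mathbb E\log K(U|Y)\big\}. \tag{5}
$$

We say that the *precoder is unique* if each $\mathcal X(u)$ is a singleton $\{\phi(u)\}$. The *adapted dispersion* is then

$$
\tilde V=\sum_u\tilde Q(u)v(u),\qquad v(u)=\operatorname{Var}\big(\imath(u,Y)\mid X=\phi(u)\big).
$$

**Definition 2.** Let $\delta\in(0,1)$. A triple is *$\delta$-regular* if

1. all entries of $Q$, and all nonzero entries of $K$ and $P$, are at least $\delta$;
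2. $c(u)>-\infty$ for every $u$, and $\tilde C\ge\delta$;
3. $c(u,x)\le c(u)-\delta$ whenever $x\notin\mathcal X(u)$.

Any finite collection of triples with finite $c(\cdot)$ and positive $\tilde C$ is $\delta$-regular for some $\delta$. Zero entries are allowed, so erasure channels are covered.

## III. Results When the Transmitter Knows the Channel

A subscript $j$ marks the quantities associated with $(Q_j,K_j,P_j)$. Write $\mathsf C_n=\sum_j\tilde C_j$ and $\mathsf V_n=\sum_j\tilde V_j$.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $\beta\ge1$. There is a constant $C$, depending only on $\delta$, $\beta$, the alphabets and the source, such that the following holds whenever $n\ge C$, $1/\beta\le k/n\le\beta$, and all $n$ triples are $\delta$-regular.*

*(a) If $kR\le\mathsf C_n-C\sqrt{n\log n}$, then $\epsilon^*(n,k)\le C/\sqrt n$. If $kR\ge\mathsf C_n+C\sqrt{n\log n}$, then $\epsilon^*_{\rm fb}(n,k)\ge1-C/\sqrt n$.*

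*(b) If all the precoders are unique and $\mathsf V_n\ge\delta n$, then both $\epsilon=\epsilon^*(n,k)$ and $\epsilon=\epsilon^*_{\rm fb}(n,k)$ satisfy*

$$
\left|\,\epsilon-\Phi\!\left(\frac{kR-\mathsf C_n}{\sqrt{kV_S+\mathsf V_n}}\right)\right|\le\frac{C\log n}{\sqrt n}. \tag{6}
$$

*Proof:* Achievability is proved in Appendix A, and the two converses in Appendices B and C.

### A. Discussion of Theorem 1

For a fixed target $\epsilon\in(0,1)$, part (b) says that

$$
\mathsf C_n-kR\ge\sqrt{kV_S+\mathsf V_n}\;\Phi^{-1}(1-\epsilon)
$$

is necessary and sufficient up to an additive $O(\log n)$. An encoder that achieves this is simple. Among the points within distortion $d$, it maximizes $\sum_jc_j(U_{ij})-\log T_i$, and it then sends $X_j=\phi_j(U_{ij})$.

*Gain over the original encoder.* In the stationary case the rate of [1] is $C_t=(\sum_uQ(u)c(u,u))^+$. The original encoder fails above this rate (Remark 1 in Appendix A). When $C_t>0$, (4) gives

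$$
\tilde C-C_t=\sum_uQ(u)\big[c(u)-c(u,u)\big]+D(Q\|\tilde Q). \tag{7}
$$

The first term is the gain from precoding and the second is the gain from shaping. Thus the original encoder is first-order optimal exactly when $u\in\mathcal X(u)$ for all $u$ and $c(u)$ is constant.

For example, take the $t=1$ design for a binary symmetric channel with crossover probability $q\in(0,1/2)$. Use it on a Z-channel with crossover probability $z<1$. With $\omega=q/(1-q)$,

$$
\tilde C=\log\frac{1+\omega^z}{1+\omega}>0 .
$$

For $q=0.01$ and $z=1/2$ this is about $0.086$ nats, whereas $C_1=0$.

*Comparison with receiver-only optimization.* Retuning $t$ never gives more than $I(Q,P)$ [1], and the adapted rate can exceed this. Take the $t=1$ design for a ternary symmetric channel with error probability $q\in(0,1/4]$. Let the true channel pass inputs $0$ and $1$ unchanged and map input $2$ to a fair bit. Then $I(Q,P)=\frac23\log2$, while $\tilde C=\log(2-3q/2)$ is larger.

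*Relation to the Blahut–Arimoto algorithm.* If $\phi$ is the identity, then $\tilde Q(u)\propto\exp\sum_yP(y|u)\log K(u|y)$. This is the input update of that algorithm [9], [10]. In this case Theorem 1 identifies the value after one input update with the limit of what a transmitter can do alone.

*Relation to Gelfand–Pinsker coding.* Let $K$ be stationary, and let $P_j$ be selected by a state whose empirical law is that of a random variable $W$. By (5), $\mathsf C_n/n$ is the maximum over $P_{UX|W}$ of $H(U|W)+\mathbb E\log K(U|Y)$. Maximizing also over $K$ gives the Gelfand–Pinsker expression $\max[I(U;Y)-I(U;W)]$ [18], with auxiliary alphabet $\mathcal U$.

### B. Nonunique Precoders

Fix one regular triple, used at every time. If the sets $\mathcal X(u)$ overlap, one input sequence may be optimal for several unrelated codewords.

Let $L$ be the largest $m$ such that $\mathcal X(u_1)\cap\dots\cap\mathcal X(u_m)\ne\varnothing$ for all $u_1,\dots,u_m$. No input lies in all the sets (Appendix B), so $1\le L<|\mathcal U|$. For $m\le L$, an *$m$-precoder* is a kernel $\psi(x|u_1,\dots,u_m)$ supported on this intersection.

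Draw $U_1,\dots,U_m$ i.i.d. from $\tilde Q$, then $X$ from $\psi$, and then $Y$ from $P$. Let $\Sigma_\psi$ be the covariance matrix of the centered vector $(\imath(U_l,Y)-c(U_l))_{l\le m}$. Define the nondecreasing function

$$
\Theta(z)=\sup_{m\le L,\ \psi}\ \mathbb P\Big[z+\max_{l\le m}G_l\ge0\Big],\qquad (G_1,\dots,G_m)\sim\mathcal N(0,\Sigma_\psi). \tag{8}
$$

**Theorem 2.** *Let the triple be stationary and regular, and let $(n\tilde C-kR)/\sqrt n\to a\in\mathbb R$. Assume that $V_S>0$ or that $\Theta$ is continuous at $a$. Then, without feedback,*

$$
\epsilon^*(n,k)\to1-\mathbb E\,\Theta\Big(a+\sqrt{V_S\tilde C/R}\;G_0\Big),\qquad G_0\sim\mathcal N(0,1).
$$

*Proof:* See Appendix D.

As an example, let all alphabets be $\mathbb Z_3$ and let $Q$ be uniform. Let $K(u|y)$ equal $1/2$ for $u=y$ and $1/4$ otherwise. Let the true channel be the noisy typewriter, with $Y$ uniform on $\{x,x+1\}$. Then $\mathcal X(u)=\{u-1,u\}$, $L=2$ and $\tilde C=\frac12\log\frac98$.

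The two centered scores are equal when $U_1=U_2$ and opposite otherwise, so their correlation is $-1/3$. Take $a=0$ and an equiprobable binary source with Hamming distortion, for which $V_S=0$. The optimal excess-distortion probability tends to

$$
\frac14-\frac1{2\pi}\arcsin\frac13\approx0.196 .
$$

A formula of the form (6) would give $1/2$. Hence the uniqueness assumption in Theorem 1(b) cannot be dropped.

## IV. Results When the Transmitter Knows a Set of Channels

Fix a stationary pair $(Q,K)$ and an arbitrary nonempty set $\mathcal P$ of channels from $\mathcal X$ to $\mathcal Y$. No regularity is assumed in this section. The true channel is $P^{\otimes n}$ for an unknown $P\in\mathcal P$. Let $\epsilon^*(n,k|\mathcal P)$ be the infimum, over adapted encoders without feedback, of the worst-case excess-distortion probability over $\mathcal P$. Write $c_P(u,x)$ for the quantity in (3).

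**Definition 3.** A rate $r>0$ is *feasible* for $\mathcal P$ if there are an integer $m\ge1$, a law $\pi$ of $(U_1,\dots,U_m,X)$, and real numbers $\theta_1,\dots,\theta_m$ such that

$$
\max_{l\le m}\big\{\mathbb E_\pi c_P(U_l,X)-\theta_l\big\}\ge0\qquad\text{for every }P\in\mathcal P, \tag{9}
$$

$$
\sum_{l\in J}\theta_l\ge|J|\,r+D(\pi_J\|Q^{\otimes J})\qquad\text{for every nonempty }J\subseteq\{1,\dots,m\}. \tag{10}
$$

Here $\pi_J$ is the law of $(U_l)_{l\in J}$. Let $\tilde C(\mathcal P)$ be the supremum of the feasible rates, or $0$ if there are none.

Informally, the encoder selects $m$ points, with the $l$th arriving by time $e^{n\theta_l}$. Condition (9) ensures that on each channel at least one of them beats all points with excess distortion. Condition (10) is the covering condition of Marton coding, and it ensures that such points exist.

**Theorem 3.** *Let $kR/n\to r\in(0,\infty)$.*

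*(a) If $r<\tilde C(\mathcal P)$, then $\epsilon^*(n,k|\mathcal P)\to0$.*

*(b) If $r>\tilde C(\mathcal P)$, then $\liminf\epsilon^*(n,k|\mathcal P)>0$. For finite $\mathcal P$ the limit inferior is at least $1/|\mathcal P|$.*

*(c) In Definition 3 it suffices to take $m\le(\log|\mathcal X|)/r$.*

*Proof:* See Appendix E.

For a single channel, (5) shows that $\tilde C(\{P\})=(\tilde C)^+$. In general, several points are needed.

For example, take the $t=1$ design for $\mathrm{BSC}(q)$ with $0<q<1/2$. Let $\mathcal P=\{\mathrm{BSC}(q),\mathrm{BSC}(1-q)\}$, which models a link of unknown polarity. The two mean scores satisfy

$$
c_1(u,x)+c_2(u,x)=\log\big(4q(1-q)\big)<0,
$$

so one point cannot serve both channels at a positive rate. With one point for each channel, (9), (10) and the Gibbs principle give

$$
2r\le\log\sum_{u_1,u_2}\tfrac14\max_xe^{c_1(u_1,x)+c_2(u_2,x)}=\log\big(2e^{-2h(q)}+2q(1-q)\big),
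$$

where $h$ is the binary entropy. The Gibbs law, with ties in $x$ broken uniformly, attains this bound. It has uniform marginals and $\theta_1=\theta_2$, so the singleton constraints in (10) also hold. Therefore

$$
\tilde C(\mathcal P)=\tfrac12\log\big(2e^{-2h(q)}+2q(1-q)\big),
$$

which is positive by Pinsker's inequality. It tends to $\frac12\log2$ as $q\to0$. In that limit the encoder finds two acceptable reproductions whose codewords are complements of each other.

## V. Conclusion and Future Directions

For the Poisson codes of [1] on finite channel alphabets, transmitter-only adaptation has single-letter limits. When the channel is known and regular, shaping and letterwise precoding are first-order optimal, even among encoders with feedback. They are also second-order optimal when the precoder is unique and its dispersion is positive. With nonunique precoders or an uncertain channel, the encoder can gain by aiming at several reproductions, and Theorems 2 and 3 give the exact gain in the stationary case without feedback.

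We have not determined the second-order limit when nonunique precoders and feedback occur together. Continuous alphabets with cost constraints, and decoder kernels with memory, are also outside our results.

## Appendix A: Poisson Estimates and Achievability in Theorem 1

In the appendices, an undecorated $C$ is a constant that may change from line to line, and $n$ is large. We condition on $S^k=s^k$ unless stated otherwise, and we write $\rho=\rho(s^k)$. If $\rho=0$, every encoder fails almost surely, so assume $\rho>0$.

A point is *good* if its reproduction is within distortion $d$ of $s^k$, and *bad* otherwise. The good and bad points form independent Poisson processes. *Success* means that the decoder selects a good point. If only good points are counted in (2), the mean is $\rho e^{-z}$.

We use two standard facts [19]. First, the expected number of ordered $m$-tuples of distinct points in a set equals the measure of that set under the $m$-fold product intensity. Second, $\mathbb E\exp\sum_if(i)=\exp\int(e^f-1)$ for $f\ge0$, where the integral is against the intensity.

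Equation (2) has two consequences.

- **(P1)** Except with probability $|\mathcal Y|^ne^{-n^2}$, the winning score is at least $-2\log n$ for every $y^n$.
- **(P2)** If the encoder looks only at good points, the bad points are independent of $Y^n$. Some bad point then scores at least $z$ with probability at most $e^{-z}$.

**Remark 1.** Consider the original encoder in the stationary case, with $kR/n\to r>C_t$. By Lemma 1 and the law of large numbers, the transmitted point scores below $-2\log n$ with probability tending to one. Given that point, the later good points form a Poisson process of smaller intensity that is independent of $Y^n$. One of them scores at least $-2\log n$ with probability at most $\rho n^2$. By (P1), the success probability tends to zero.

Now assume $\delta$-regularity. Put $A=\mathsf C_n+\log\rho$ and $\tilde Q^n=\prod_j\tilde Q_j$. Define the *deficit* of a good point by

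$$
D_i=A+\log n+\log T_i-\sum_jc_j(U_{ij}).
$$

From (4) and (1),

$$
\mathbb E\,\#\{i\text{ good}:U_i^n=u^n,\ D_i\le z\}=\tilde Q^n(u^n)\,e^z/n, \tag{11}
$$

$$
\Gamma_i(y^n)=A+\log n-D_i+\sum_j\big[\imath_j(U_{ij},y_j)-c_j(U_{ij})\big]. \tag{12}
$$

**Lemma 2.** *Suppose the encoder selects the $m$ good points of smallest deficit, relabeled $1,\dots,m$, and generates $X^n$ from their codewords alone. These codewords are i.i.d. with law $\tilde Q^n$. The success probability is at least*

$$
\mathbb P\Big[A+\max_{l\le m}\Xi_l\ge2\log n\Big]-\frac{m+1}n,\qquad \Xi_l=\sum_j\big[\imath_j(U_{lj},Y_j)-c_j(U_{lj})\big].
$$

*Proof.* By (11), the numbers $e^{D_i}/n$ form a unit-rate Poisson process with independent marks of law $\tilde Q^n$. Its $m$th arrival exceeds $n$ with probability at most $m/n$. Otherwise all selected deficits are at most $2\log n$. On the displayed event, (12) then gives a good point with score at least $\log n$. Apply (P2). ∎

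Take $m=1$ and $X_j=\phi_j(U_{1j})$, for any choice of $\phi_j(u)\in\mathcal X_j(u)$. Then $\Xi_1$ is a sum of independent, bounded, centered variables, and its law does not depend on $s^k$. Averaging over the source and using Lemma 1 gives

$$
\epsilon^*(n,k)\le\mathbb P\Big[\mathsf C_n-\sum_i\jmath(S_i)+\Xi_1<C\log n\Big]+\frac C{\sqrt n}.
$$

By the Berry–Esseen theorem, or trivially if $V_S=0$,

$$
\mathbb P\Big[\Big|\sum_i\jmath(S_i)-kR\Big|>C\sqrt{n\log n}\Big]\le C/\sqrt n. \tag{13}
$$

Together with Hoeffding's inequality for $\Xi_1$, this proves the first claim of (a). In (b), $\Xi_1$ has variance $\mathsf V_n\ge\delta n$. The Berry–Esseen theorem for $\Xi_1-\sum_i\jmath(S_i)$ gives the upper bound on $\epsilon^*$ in (6). Since $\epsilon^*_{\rm fb}\le\epsilon^*$, it remains to bound $\epsilon^*_{\rm fb}$ from below.

## Appendix B: Converse in Theorem 1(a)

**Truncation.** Choose $b\ge1$ with $e^{-b}\le\delta/2$ and $\delta b\ge\delta+2\log(1/\delta)$. Set

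$$
\eta_j(u,y)=\max\{\imath_j(u,y),-b\}-c_j(u).
$$

The finite values of $\imath_j$, and all values of $c_j(u)$, lie in $[\log\delta,\log(1/\delta)]$. So only infinite values are truncated, and $|\eta_j|\le B:=b+\log(1/\delta)$.

If $c_j(u,x)=-\infty$, the truncated density has mean at most $-\delta b+\log(1/\delta)\le c_j(u)-\delta$. With Definition 2, this gives

$$
\sum_yP_j(y|x)\,\eta_j(u,y)\ \begin{cases}=0,&x\in\mathcal X_j(u),\\ \le-\delta,&x\notin\mathcal X_j(u).\end{cases} \tag{14}
$$

For every $y$ we also have

$$
\sum_u\tilde Q_j(u)e^{\eta_j(u,y)}\le e^{-\tilde C_j}(1+e^{-b})\le e^{-\delta/2}. \tag{15}
$$

No input belongs to every $\mathcal X_j(u)$. Under such an input, (14) and Jensen's inequality would make the mean of the left side of (15) at least $1$.

**The barrier.** For a good point and $0\le j\le n$, let

$$
F_i(y^j)=-D_i+\sum_{l\le j}\eta_l(U_{il},y_l).
$$

By (12), on the event in (P1), success implies that the decoded point satisfies

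$$
F_i(Y^n)\ge-A-3\log n. \tag{16}
$$

Call a good point *active at $y^j$* if $F_i(y^j)\ge-\delta j/4$. By (11) and (15), the number of points active at a fixed $y^j$ is Poisson with mean at most $e^{-\delta j/4}/n$. A Poisson variable with mean $\mu$ is at least $N$ with probability at most $\mu^N$. Take $N=\max\{2,\lceil4\log|\mathcal Y|/\delta\rceil\}$ and use a union bound over all prefixes. Except with probability $2/n$:

- **(P3)** All deficits are positive, and fewer than $N$ points are active at each $y^j$, for every $j\le n$.

This property concerns only the codebook, so it holds whatever the encoder does.

**Entrants.** Fix an encoder with feedback. Realize the channel through independent variables $Y_j(x)\sim P_j(\cdot|x)$, with $Y_j=Y_j(X_j)$. Let $\mathcal F_j$ be generated by $\Pi$, the private randomness, and all $Y_l(x)$ with $l\le j$. Then $X_{j+1}$ is $\mathcal F_j$-measurable.

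An *entrant* is a good point that is active at $Y^j$ for some $j$. Let $\tau_i$ be the first such $j$. On (P3) we have $\tau_i\ge1$. The point is active at time $\tau_i$ and inactive one step earlier, so

$$
0<D_i\le2B\tau_i,\qquad F_i(Y^{\tau_i})\le2B-\delta\tau_i/4. \tag{17}
$$

Time $l$ is a *miss* for point $i$ if $X_l\notin\mathcal X_l(U_{il})$. For an entrant, let $\nu_i$ be the number of misses after $\tau_i$, and put $\Lambda_i=\tau_i+\nu_i$. Its total number of misses is at most $\Lambda_i$.

For $1\le j\le n$ and $1\le p\le N$, consider the $p$th point, in index order, that enters at time $j$. Its existence and identity are $\mathcal F_j$-measurable. On (P3), these $nN$ *slots* contain all entrants. We can therefore prove a bound for all entrants by conditioning on $\mathcal F_j$ and taking a union bound over slots.

**Lemma 3.** *There is a constant $C_0$ with the following property. Suppose $A\le\delta n/8$. Outside an event of probability at most $C/n$, success implies that the decoded point is an entrant satisfying (17) and*

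$$
\frac\delta4\Lambda_i\le A+C_0\sqrt{n\log n}.
$$

*Proof.* Work on (P1) and (P3). By (16) the decoded point is active at $Y^n$, so it is an entrant. For a fixed slot, (14) shows that

$$
\eta_l(U_{il},Y_l)+\delta\,\mathbf 1\{l\text{ is a miss}\},\qquad l>\tau_i,
$$

are bounded supermartingale increments. By Azuma's inequality their sum is at most $C\sqrt{n\log n}$, except with probability $n^{-2}$. A union bound over slots and (17) give, for all entrants,

$$
F_i(Y^n)\le2B-\delta\tau_i/4-\delta\nu_i+C\sqrt{n\log n}.
$$

Compare this with (16). ∎

If $A<-C_0\sqrt{n\log n}$, the success probability is thus at most $C/n$. Lemma 1 gives $A\le\mathsf C_n-\sum_i\jmath(s_i)$. Now (13) proves the second claim of Theorem 1(a). ∎

## Appendix C: Converse in Theorem 1(b)

We show that every encoder with feedback satisfies

$$
\mathbb P[\text{success}\mid s^k]\le\Phi\big(A/\sqrt{\mathsf V_n}\big)+C\log n/\sqrt n. \tag{18}
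$$

This suffices. Substitute $A\le\mathsf C_n-\sum_i\jmath(s_i)$ and average over the source. The main term becomes $\mathbb P[\sum_i\jmath(S_i)+\sqrt{\mathsf V_n}\,G_0\le\mathsf C_n]$, with $G_0$ an independent standard normal variable. The Berry–Esseen theorem then gives (6).

Inequality (18) is trivial if $A>\sqrt{\mathsf V_n\log n}$, and it follows from Lemma 3 if $A<-C_0\sqrt{n\log n}$. So assume $|A|\le C\sqrt{n\log n}$.

**Step 1: two more codebook properties.** Let $\kappa=\delta^{12}/4$ and $\Delta_i=\sum_jv_j(U_{ij})-\mathsf V_n$. Except with probability $3/n$:

- **(P4)** For each $1\le j\le n$, any two distinct good points with deficits at most $\kappa j$ have precoded words $(\phi_l(U_{il}))_{l\le j}$ that differ in more than $2\kappa j$ places.
- **(P5)** Every good point satisfies $\Delta_i^2\le CnD_i$.

To prove (P4), note that $\tilde Q_l\ge\delta^3$ and that $\phi_l$ is not constant. Two independent $\tilde Q_l$-letters therefore have different images with probability at least $\delta^6$. By Hoeffding's inequality, two independent precoded words differ in at most $2\kappa j$ of the first $j$ places with probability at most $e^{-2\kappa j}$. By (11), the expected number of violating pairs is at most $n^{-2}$ for each $j$.

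To prove (P5), choose $C$ by Hoeffding's inequality so that $\mathbb E_{\tilde Q^n}\exp(\Delta^2/(Cn))\le2$. By (11), the expected number of violating points is at most $2/n$.

**Step 2: one martingale for all targets.** The *leader* $I_j$ is the good point of smallest index that has deficit at most $\kappa j$ and at most $\kappa j$ misses up to time $j$, if such a point exists. It is $\mathcal F_{j-1}$-measurable. On (P4), at most one point qualifies. Define

$$
\xi_l(u)=\eta_l\big(u,Y_l(\phi_l(u))\big),\qquad M_j=\sum_{l\le j}\xi_l(U_{I_l,l}),
$$

where a term is zero if there is no leader. By (14), $M$ is a martingale with increments bounded by $B$.

By (17) and (P4), an entrant $i$ is the leader at all times $j\ge h_i:=\lceil2B\Lambda_i/\kappa\rceil$. Note that $h_i\ge\tau_i$. By Lemma 3 there is a deterministic integer $n_0\le C\sqrt{n\log n}$ such that, outside the exceptional events, a successfully decoded point has $h_i\le n_0$. That point is then $I:=I_{n_0}$.

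**Step 3: a pathwise bound.** Put $\zeta_{il}=\eta_l(U_{il},Y_l)-\xi_l(U_{il})$. Except with probability $C/n$, the following hold for all $j\le n$ and all entrants $i$:

$$
|M_j|\le C\sqrt{j\log n},\qquad \sum_{\tau_i<l\le j}\xi_l(U_{il})\le C\sqrt{j\log n},\qquad \sum_{l>\tau_i}\zeta_{il}\le C\log n-\frac\delta2\nu_i. \tag{19}
$$

The first two follow from Azuma's inequality and a union bound over times and slots.

For the third, let $\zeta'_l=\zeta_{il}+\frac\delta2\mathbf 1\{l\text{ is a miss}\}$. Since the precoder is unique, $\zeta'_l=0$ unless $l$ is a miss. At a miss, $|\zeta'_l|\le3B$ and its conditional mean is at most $-\delta/2$. With $\lambda=\delta/(18B^2)$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E[e^{\lambda\zeta'_l}\mid\mathcal F_{l-1}]\le1$. Hence, in each slot, $\sum_{l>\tau_i}\zeta'_l\le(2/\lambda)\log n$ except with probability $n^{-2}$.

Let $\Xi=\sum_{l>n_0}\xi_l(U_{Il})$. For a successfully decoded point $i=I$,

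$$
F_i(Y^n)=F_i(Y^{\tau_i})+\sum_{l>\tau_i}\zeta_{il}+\sum_{\tau_i<l\le h_i}\xi_l(U_{il})+(M_{n_0}-M_{h_i})+\Xi .
$$

By (17) and (19),

$$
\begin{aligned}
F_i(Y^n)&\le C\log n-\frac\delta4\Lambda_i+C\sqrt{\Lambda_i\log n}+M_{n_0}+\Xi\\
&\le C\log n-\frac\delta8\Lambda_i+M_{n_0}+\Xi .
\end{aligned}
$$

Now use (16) and $\Lambda_i\ge D_i/(2B)$, and put $A'=A+M_{n_0}$. Outside an event of probability $C/n$, success implies that (P5) holds, that $I$ exists, and that

$$
\Xi\ge-A'+\frac\delta{16B}D_I-C\log n. \tag{20}
$$

**Step 4: normal approximation.** Condition on $\mathcal F_{n_0}$, on the event that (P5) holds and $I$ exists. Then $0\le D_I\le\kappa n_0$. The variable $\Xi$ is a sum of independent, bounded, centered terms, with variance $\sigma^2=\sum_{l>n_0}v_l(U_{Il})$. By (P5),

$$
|\sigma^2-\mathsf V_n|\le|\Delta_I|+B^2n_0\le C\sqrt{n(D_I+\log n)}=o(n).
$$

Also $|A'|\le|A|+Bn_0\le C\sqrt{n\log n}$. Therefore

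$$
\Big|A'-A'\frac{\sigma}{\sqrt{\mathsf V_n}}\Big|\le C\sqrt{(D_I+\log n)\log n}\le\frac\delta{16B}D_I+C\log n .
$$

So (20) implies $\Xi/\sigma\ge-A'/\sqrt{\mathsf V_n}-C\log n/\sqrt n$. By the Berry–Esseen theorem, this has conditional probability at most $\Phi(A'/\sqrt{\mathsf V_n})+C\log n/\sqrt n$.

Finally, $\mathbb EM_{n_0}=0$, $\mathbb EM_{n_0}^2\le B^2n_0$, and $\Phi''$ is bounded. Taylor's theorem gives

$$
\mathbb E\,\Phi\big(A'/\sqrt{\mathsf V_n}\big)\le\Phi\big(A/\sqrt{\mathsf V_n}\big)+Cn_0/n .
$$

This proves (18). ∎

## Appendix D: Proof of Theorem 2

Given $s^k$ and $\Pi$, an optimal encoder maximizes the success probability over the finite set $\mathcal X^n$. The mean of this maximum depends on $s^k$ only through $\rho$, so we write it as $p_n(A)$. We claim that if $A/\sqrt n\to z\in\mathbb R$, then

$$
\Theta(z-)\le\liminf p_n(A)\le\limsup p_n(A)\le\Theta(z). \tag{21}
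$$

*Lower bound.* Apply Lemma 2 with an $m$-precoder used independently at each time. By the central limit theorem, $(\Xi_l/\sqrt n)_{l\le m}$ converges in law to $\mathcal N(0,\Sigma_\psi)$. Hence $\liminf p_n(A)\ge\mathbb P[z+\max_lG_l>0]$. Optimizing over $m$ and $\psi$ gives at least $\Theta(z')$ for every $z'<z$.

*Upper bound.* By Lemma 3, outside an event of vanishing probability, a successfully decoded point has $\Lambda_i\le\lambda_n:=C\sqrt{n\log n}$. Call a good point a *candidate* if $0<D_i\le2B\lambda_n$. Call a candidate a *target* if it has at most $\lambda_n$ misses in total. By (17), a successfully decoded point is a target. Without feedback, the targets are determined before transmission.

Call an $m$-tuple of words *typical* if its joint type is within $n^{-1/8}$ of $\tilde Q^{\otimes m}$ in every entry. By (11) and Hoeffding's inequality, the expected number of atypical $m$-tuples of distinct candidates is at most

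$$
e^{2Bm\lambda_n}\cdot2|\mathcal U|^me^{-2n^{3/4}}\to0 .
$$

We may thus assume that all such tuples with $m\le L+1$ are typical.

There are then at most $L$ targets. Indeed, some tuple $(u_1,\dots,u_{L+1})$ has $\bigcap_l\mathcal X(u_l)=\varnothing$. Any $L+1$ candidates show this tuple at a positive fraction of the times, and each such time is a miss for one of them.

By (16), $p_n(A)$ is at most $o(1)$ plus the maximum of

$$
\mathbb P\Big[A+3\log n+\max_{l\le m}\sum_j\eta(u_{lj},Y_j)\ge0\ \Big|\ X^n=x^n\Big].
$$

The maximum is over $m\le L$, typical $m$-tuples of words, and inputs $x^n$ that give each word at most $\lambda_n$ misses.

Pass to a subsequence that attains the limit superior, on which $m$ is constant and the joint types of the maximizers converge. The limiting type is $\tilde Q^{\otimes m}\times\psi$ for an $m$-precoder $\psi$. By (14), the $m$ sums have nonpositive means, and their covariance matrix divided by $n$ tends to $\Sigma_\psi$. The summand vectors are independent and bounded. The Lindeberg theorem for the centered sums therefore bounds the limit by $\mathbb P[z+\max_lG_l\ge0]\le\Theta(z)$. This proves (21).

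By Lemma 1, $A/\sqrt n$ converges in law to $a+\sqrt{V_S\tilde C/R}\,G_0$. A monotone function has countably many discontinuities, so the hypothesis makes this limit almost surely a continuity point of $\Theta$. Skorokhod's representation, (21) and bounded convergence finish the proof. ∎

## Appendix E: Proof of Theorem 3

**Part (c).** For every channel $P$,

$$
\mathbb E_\pi c_P(U_l,X)\le I(U_l;Y)+D(\pi_l\|Q)\le I(U_l;X)+D(\pi_l\|Q).
$$

An index with $\theta_l>I(U_l;X)+D(\pi_l\|Q)$ never helps in (9), and it can be deleted. Call $(m,\pi,\theta)$ *reduced* if it has no such index. For a reduced solution, (10) with $J=\{1,\dots,m\}$ gives

$$
mr\le H(U_1,\dots,U_m)-\sum_lH(U_l|X)\le I(U_1,\dots,U_m;X)\le\log|\mathcal X| .
$$

**Part (a).** Choose $\gamma>0$ and a solution $(m,\pi,\theta)$ for the rate $r+3\gamma$. By Lemma 1 we may assume $\rho\ge e^{-n(r+\gamma)}$. Choose $n$-types $\pi^{(n)}\to\pi$ whose supports lie in that of $\pi$.

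The encoder assigns each good point independently and uniformly to one of $m$ classes. In class $l$ it keeps the points with $\log T_i\le n(\theta_l-\gamma)$. The classes are independent Poisson processes. For nonempty $J$, consider tuples with one kept point from each class in $J$ and with joint type $\pi_J^{(n)}$. By (10), their expected number satisfies

$$
\mu_J\ge\exp\Big(n\Big[\sum_{l\in J}\theta_l-|J|(r+2\gamma)-D(\pi_J\|Q^{\otimes J})\Big]-o(n)\Big)\ge e^{n\gamma-o(n)} .
$$

Let $N'$ count the full $m$-tuples of this kind, and let $\mu=\mathbb EN'$. By permutation symmetry, each $J$-tuple of the right type has $\mu/\mu_J$ completions on average. Grouping pairs of full tuples by the set $J$ of classes in which they share a point gives

$$
\mathbb E(N')^2=\mu^2+\sum_{J\ne\varnothing}\mu^2/\mu_J .
$$

Hence $\mathbb P[N'=0]\le\sum_{J\neq\varnothing}1/\mu_J\to0$.

The encoder takes one full tuple and sends an $x^n$ that completes its joint type to $\pi^{(n)}$. Given $P\in\mathcal P$, choose $l$ as in (9). The terms $\imath(U_{lj},Y_j)$ are then almost surely finite, so they are bounded by a constant depending only on $(Q,K)$. Given the tuple and $x^n$, they are independent with total mean at least $n\theta_l-o(n)$. The $l$th point thus scores at least $n\gamma/2$ with probability tending to one, uniformly in $P$. Apply (P2).

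**Part (b).** Choose $\tilde C(\mathcal P)<r_0<r_1<r$. By Lemma 1 we may assume $\rho\le e^{-nr_1}$.

*Step 1: compactness.* The reduced triples that satisfy (10) at rate $r_0$ have bounded $m$ and bounded $\theta$, and they form a compact set. For each $P$, condition (9) defines a closed subset, because $\pi\mapsto\mathbb E_\pi c_P(U_l,X)$ is upper semicontinuous. These subsets have empty intersection. So $r_0$ is already infeasible for some finite $\mathcal P_0\subseteq\mathcal P$.

Let $c_P^b$ be $c_P$ with $\imath$ replaced by $\max\{\imath,-b\}$. Consider the triples that satisfy all of the following:

- $m\le|\mathcal P_0|$, and $\theta_l\le\log(1/\min_uQ(u))$ for all $l$;
- condition (10) at rate $r_0$;
- condition (9) for $\mathcal P_0$, with $c_P^b$ in place of $c_P$.

They form a compact set $\Omega_b$. These sets decrease as $b\to\infty$, and their intersection is empty. Fix $b$ with $\Omega_b=\varnothing$.

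*Step 2: many unlikely points cannot add up.* For fixed $x^n$ and $P\in\mathcal P_0$, give each good point the weight

$$
w_i=P^{\otimes n}\big(\{y^n:\Gamma_i(y^n)\ge-2\log n\}\,\big|\,x^n\big).
$$

On (P1), the success probability of $x^n$ is at most $\sum_iw_i$. Also $\mathbb E\sum_iw_i=\rho n^2$. Apply the exponential formula to $f=n^2w\mathbf 1\{w\le n^{-2}\}$. Since $e^f-1\le2f$,

$$
\mathbb P\Big[\sum_iw_i\mathbf 1\{w_i\le n^{-2}\}>n^{-1/2}\Big]\le\exp\big(2\rho n^4-n^{3/2}\big).
$$

Take a union bound over the $|\mathcal X|^n|\mathcal P_0|$ pairs $(x^n,P)$. With probability tending to one, every pair with success probability above $n^{-1/2}$ has a good point with $w_i>n^{-2}$. By Hoeffding's inequality for the truncated densities, that point satisfies

$$
\log T_i\le\sum_jc_P^b(U_{ij},x_j)+C\sqrt{n\log n}. \tag{22}
$$

*Step 3: early tuples do not exist.* With probability tending to one, the following holds for every $m\le|\mathcal P_0|$. Any $m$ distinct good points with $\log T_{i_l}\le n^2$, whose codewords have joint type $\pi'$, satisfy

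$$
\sum_l\log T_{i_l}\ge n\big(mr_1+D(\pi'\|Q^{\otimes m})\big)-2\sqrt n. \tag{23}
$$

To see this, note first that all good points have $T_i\ge1$, except with probability at most $\rho$. Fix $\pi'$ and integers $0\le a_l\le n^2$ with

$$
\sum_la_l\le n\big(mr_1+D(\pi'\|Q^{\otimes m})\big)-\sqrt n .
$$

The expected number of tuples of type $\pi'$ with $T_{i_l}\le e^{a_l}$ for all $l$ is at most

$$
\rho^m\exp\Big(\sum_la_l-nD(\pi'\|Q^{\otimes m})\Big)\le e^{-\sqrt n}.
$$

There are polynomially many choices of $(m,\pi',a)$. Rounding each $\log T_{i_l}$ up gives (23).

*Step 4: conclusion.* Work on the events of Steps 2 and 3. Suppose some $x^n$ has success probability above $n^{-1/2}$ on every $P\in\mathcal P_0$. For each $P$, choose a point satisfying (22), and list the distinct chosen points as $i_1,\dots,i_m$. Let $\pi$ be the joint type of their codewords and $x^n$. With the constant of (22), put

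$$
\theta_l=\big(\log T_{i_l}-C\sqrt{n\log n}\big)/n .
$$

Then (22) gives the truncated form of (9) and the required upper bound on each $\theta_l$. Applying (23) to each subtuple gives (10) at rate $r_0$. So $(m,\pi,\theta)\in\Omega_b$, a contradiction.

Every $x^n$ therefore fails with probability at least $1-n^{-1/2}$ on some channel in $\mathcal P_0$. The joint law of $(S^k,\Pi,X^n)$ does not depend on the channel. Hence the excess-distortion probabilities on $\mathcal P_0$ sum to at least $1-o(1)$, and

$$
\liminf\epsilon^*(n,k|\mathcal P)\ge1/|\mathcal P_0| .
$$

∎
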